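# Optimal complexity bounds for conditional gradient methods in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study composite convex problems in which one part of the objective has a Hölder continuous gradient with exponent $\nu$, and the other is given by a linear optimization oracle. For all $\ell_p$-norms and Schatten norms, $1\le p<\infty$, we determine up to a constant factor the best dimension-free accuracy of deterministic methods using $N$ gradients and $T$ calls of the linear oracle. The answer is the same for the functional residual and for the total variation of the linear model (the Frank-Wolfe gap) at the output point.

For $p\ge 1+\nu$, the optimal complexities of the two oracles are attained simultaneously. For $p<1+\nu$ this is impossible, and we find the exact trade-off. In the Euclidean case, the number of linear oracle calls needed to reduce the total variation to $\epsilon$ drops from $O(\epsilon^{-1/\nu})$ to the optimal $O(\epsilon^{-2/(1+\nu)})$.

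**Keywords:** convex optimization, conditional gradient method, linear optimization oracle, Hölder continuity, Frank-Wolfe gap, lower complexity bounds.

## 1 Introduction

**Motivation.** Conditional gradient methods [8] minimize a composite function $\bar f=f+\Psi$ by means of two oracles. The first returns the gradient of $f$. The second, the *linear oracle*, minimizes the sum of $\Psi$ and a linear function. Let $\nabla f$ be Hölder continuous with exponent $\nu\in(0,1]$ and constant $G$, and let $Q=\operatorname{dom}\Psi$ have diameter at most $D$. Nesterov [17, Theorem 1] proved that, in any norm, $N$ calls of each oracle reduce the primal-dual gap to $O(GD^{1+\nu}N^{-\nu})$. He also studied the *total variation* of the linear model,

$$\delta(x)=\max_{y\in Q}\{\langle\nabla f(x),x-y\rangle+\Psi(x)-\Psi(y)\}. \tag{1.1}$$

This computable quantity is an upper bound for the functional residual. Without additional curvature assumptions, its published rate is again $O(N^{-\nu})$ (see [17] for $\nu=1$, and [11]).

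For the *residual* in the *Euclidean* norm, better bounds are known. The numbers of calls of the two oracles were separated by Lan and Zhou [14] for $\nu=1$, by Thekumparampil et al. [20] for nonsmooth functions, and by Ouyang and Squires [18] for intermediate $\nu$. Recently, Zhao [21, 22] settled this case for functions defined on the whole space: $O(\epsilon^{-2/(1+3\nu)})$ gradients and $O(\epsilon^{-2/(1+\nu)})$ linear oracle calls suffice, and both orders are optimal.

In other norms, the oracles have mostly been studied one at a time. The gradient complexity is known when proximal steps on $Q$ are free [16, 10]. Bounds for the linear oracle are known when $f$ is a distance [7, 15] or has an explicit dual representation [5].

In this paper we find the joint complexity in all $\ell_p$-norms, $1\le p<\infty$, for both measures of accuracy. Let $p'=p/(p-1)$, and put

$$a=\frac{1+\nu}{\max\{p,2\}},\qquad b=\frac{1+\nu}{\max\{p',2\}},\qquad 
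\mathcal R(N,T)=\frac1{N^{\nu+a}}+\frac{1}{T^{b}\,\min\{N,T\}^{(\nu-b)_+}}. \tag{1.2}$$

Our main result (Theorem 5) states that the optimal accuracy after $N$ gradients and $T$ linear oracle calls has order $GD^{1+\nu}\mathcal R(N,T)$. As far as we know, this function had not been determined for $p\ne2$, even for the residual. For $p=2$ and $\nu<1$, the new part is the bound for $\delta$.

Formula (1.2) also shows that the simultaneous optimality found in [14, 22] has a limit. If $p<1+\nu$, a method with the optimal order of linear oracle calls must use the same order of gradients.

**Contents.** In Section 2, we strengthen the estimate of [17] for norms that are uniformly convex and uniformly smooth. The method evaluates gradients only at feasible points. In Section 3, we save more calls of the linear oracle by allowing test points outside $Q$. Section 4 converts bounds for the residual into bounds of the same order for the total variation, in an arbitrary norm. Section 5 contains the lower bounds. In Section 6, we combine these results and discuss the different regimes.

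**Notation.** Let $\mathbb E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. In Sections 2 and 3 we use the following property.

**Assumption 1** *The norm is differentiable outside the origin. For some $r\ge2$, $s\in(1,2]$ and $\sigma,\kappa>0$, the functions $d(x)=\frac1r\|x\|^r$ and $\omega(x)=\frac1s\|x\|^s$ satisfy, for all $x,h\in\mathbb E$,*

$$d(x+h)\ge d(x)+\langle\nabla d(x),h\rangle+\sigma\|h\|^r, \tag{1.3}$$

$$\omega(x+h)\le\omega(x)+\langle\nabla\omega(x),h\rangle+\kappa\|h\|^s. \tag{1.4}$$

We put $q=\frac s{s-1}$, $a=\frac{1+\nu}r$ and $b=\frac{1+\nu}q$. Thus $a,b\le1$, and $b\ge\nu$ if and only if $s\ge1+\nu$.

For $1<p<\infty$, the $\ell_p$-norms and Schatten $p$-norms satisfy Assumption 1 with $r=\max\{p,2\}$, $s=\min\{p,2\}$, and $\sigma,\kappa$ depending only on $p$. This is the gradient form of the uniform convexity and smoothness inequalities in [4]. For these norms, our notation agrees with (1.2).

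The letters $C,c$ denote positive constants depending only on $\nu,r,s,\sigma,\kappa$ (in $\ell_p$, only on $\nu,p$). We put $A_k=\frac{k(k+1)}2$. We often use the inequality

$$t^{\alpha}\le\eta^{\alpha}+\eta^{\alpha-\alpha'}t^{\alpha'},\qquad t\ge0,\quad \eta>0,\quad 0<\alpha\le\alpha', \tag{1.5}$$

which follows by considering the cases $t\le\eta$ and $t>\eta$.

Let $J$ be the gradient of $\frac12\|\cdot\|^2$. Then $\langle J(x),x\rangle=\|x\|^2$ and $\|J(x)\|_*=\|x\|$.

**Lemma 1** *Under Assumption 1, for all $x,h\in\mathbb E$,*

$$\tfrac12\|x+h\|^2\le\tfrac12\|x\|^2+\langle J(x),h\rangle+\kappa\|x\|^{2-s}\|h\|^s+\tfrac12\|h\|^2. \tag{1.6}$$

**Proof:** The case $x=0$ is trivial. Let $t=\|x\|>0$ and $t_+=\|x+h\|$. By convexity of the power function and (1.4),

$$t^{s-1}(t_+-t)\le\omega(x+h)-\omega(x)\le\langle\nabla\omega(x),h\rangle+\kappa\|h\|^s.$$

Multiply this by $t^{2-s}$ and use $J(x)=t^{2-s}\nabla\omega(x)$. The claim follows because $\frac12t_+^2-\frac12t^2=t(t_+-t)+\frac12(t_+-t)^2$ and $|t_+-t|\le\|h\|$. □

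## 2 Conditional gradient method with a moving center

We consider the problem

$$\bar f_*=\min_x\{\bar f(x)=f(x)+\Psi(x)\}, \tag{2.1}$$

where $\Psi$ is a proper closed convex function whose domain $Q$ has diameter at most $D$. We denote an optimal solution by $x_*$. The function $f$ is convex and differentiable on a set $X$, which is either $Q$ or $\mathbb E$, and

$$\|\nabla f(x)-\nabla f(y)\|_*\le G\|x-y\|^\nu,\qquad x,y\in X. \tag{2.2}$$

Consequently,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac G{1+\nu}\|y-x\|^{1+\nu},\qquad x,y\in X. \tag{2.3}$$

A method is given $\nu$, $G$, $D$, the norm, and a point $x_0\in Q$. Its only access to $\Psi$ is the linear oracle

$$v_\Psi(g)\in\operatorname{Arg}\min_x\{\langle g,x\rangle+\Psi(x)\}.$$

One call of each oracle gives the point $\hat x=v_\Psi(\nabla f(x_0))$, for which

$$\bar f(\hat x)-\bar f_*\le\delta(\hat x)\le\max_{y\in Q}\langle\nabla f(\hat x)-\nabla f(x_0),\hat x-y\rangle\le GD^{1+\nu}. \tag{2.4}$$

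Both of our basic methods use a standard averaging rule of accelerated schemes (e.g. [3]). Let $y_0=\xi_0=x_0$ and $\tau_k=k/A_k$. For points $\xi_1,\xi_2,\ldots\in X$, define

$$w_k=(1-\tau_k)y_{k-1}+\tau_k\xi_{k-1},\qquad g_k=\nabla f(w_k),\qquad y_k=(1-\tau_k)y_{k-1}+\tau_k\xi_k. \tag{2.5}$$

Thus $g_k$ is available before $\xi_k$ is chosen, and $y_N=\frac1{A_N}\sum_{k=1}^Nk\xi_k$. Put $\ell_k(x)=f(w_k)+\langle g_k,x-w_k\rangle$, so that $\ell_k\le f$ on $X$.

**Lemma 2** *In any norm, for all $x\in X$,*

$$A_Nf(y_N)\le\sum_{k=1}^Nk\,[\ell_k(x)+\langle g_k,\xi_k-x\rangle]+GN^{1-\nu}\sum_{k=1}^N\|\xi_k-\xi_{k-1}\|^{1+\nu}. \tag{2.6}$$

**Proof:** We have $y_k-w_k=\tau_k(\xi_k-\xi_{k-1})$ and $A_k\tau_k^{1+\nu}\le2^\nu k^{1-\nu}\le(1+\nu)N^{1-\nu}$. By (2.3),

$$A_kf(y_k)\le A_{k-1}\ell_k(y_{k-1})+k\,\ell_k(\xi_k)+GN^{1-\nu}\|\xi_k-\xi_{k-1}\|^{1+\nu}.$$

Replace $\ell_k(y_{k-1})$ by $f(y_{k-1})$ and sum over $k$. □

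For $\xi_k=v_\Psi(g_k)$, rule (2.5) is the primal averaging method of [12], and (2.6) gives the usual rate

$$\bar f(y_N)-\bar f_*\le2GD^{1+\nu}N^{-\nu}. \tag{2.7}$$

To do better, we must keep consecutive points $\xi_k$ close to each other. In [14, 18], this is done by inexact proximal steps. That analysis uses a prox-function which is both strongly convex and smooth, and for $p\neq2$ no such function has dimension-free constants.

We therefore attract $\xi_k$ to a *center*, which may be infeasible, and move the center using the dual solution of the subproblem. Infeasible centers were used in a related way for online optimization by Garber and Kretzu [9].

> **Procedure $\mathrm{CG}(g,\lambda,z,m)$** (2.8)
>
> 1. Set $v_0=x_0$.
> 2. **For** $j=0,\dots,m-1$, with $\gamma_j=\frac2{j+2}$, compute
> $$h_j=J(v_j-z),\qquad u_j=v_\Psi(g+h_j/\lambda),\qquad v_{j+1}=(1-\gamma_j)v_j+\gamma_ju_j.$$
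> 3. Return $\xi=v_m$ and $h=\frac1{A_m}\sum_{j=0}^{m-1}(j+1)h_j$.

**Lemma 3** *Let Assumption 1 hold, $\lambda>0$, and $c_1=2+(4\kappa)^{2/s}$. For any $z\in\mathbb E$ and $x\in Q$, the output of (2.8) satisfies*

$$\lambda[\langle g,\xi-x\rangle+\Psi(\xi)-\Psi(x)]\le\langle h,x-z\rangle-\tfrac14\|h\|_*^2-\tfrac12\|\xi-z\|^2+c_1D^2m^{-2/q}. \tag{2.9}$$

**Proof:** Put $L(x)=\lambda[\langle g,x\rangle+\Psi(x)]$, $t_j=\|v_j-z\|=\|h_j\|_*$, $P_j=\frac12t_j^2$ and $\rho_j=D\gamma_j^{1/q}$. Then $(\gamma_jD)^s=\gamma_j\rho_j^s$ and $(\gamma_jD)^2\le\gamma_j\rho_j^2$. Comparing $t_j$ with $(4\kappa)^{1/s}\rho_j$, we get

$$\kappa t_j^{2-s}\rho_j^s\le\tfrac14t_j^2+\tfrac14(4\kappa)^{2/s}\rho_j^2.$$

Therefore (1.6) yields

$$P_{j+1}\le P_j+\gamma_j\left[\langle h_j,u_j-v_j\rangle+\tfrac12P_j+\tfrac{c_1}4\rho_j^2\right].$$

By the definition of $u_j$,

$$\begin{aligned}L(u_j)-L(x)&\le\langle h_j,x-u_j\rangle=\langle h_j,x-z\rangle-2P_j-\langle h_j,u_j-v_j\rangle\\&\le\langle h_j,x-z\rangle-\tfrac32P_j+\tfrac1{\gamma_j}(P_j-P_{j+1})+\tfrac{c_1}4\rho_j^2.\end{aligned}$$

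Since $(j+1)/\gamma_j=A_{j+1}=A_j+(j+1)$, it follows that

$$(j+1)[L(u_j)-L(x)]\le(j+1)\left[\langle h_j,x-z\rangle-\tfrac14\|h_j\|_*^2+\tfrac{c_1}4\rho_j^2\right]+A_jP_j-A_{j+1}P_{j+1}.$$

Sum over $j$ and divide by $A_m$. The point $\xi$ is the average of the $u_j$ with weights $(j+1)/A_m$, so we can use the convexity of $L$ and of $\|\cdot\|_*^2$. The same weighted average of the $\gamma_j$ is at most $4/m$. Since $2/q\le1$, the average of the $\rho_j^2$ is at most $4D^2m^{-2/q}$. This gives (2.9). □

For integers $N,m\ge1$, define

$$\rho=D\max\{N^{-1/r},m^{-1/q}\},\qquad\mu=12\,GN^{1-\nu}\rho^{\nu-1},\qquad\beta=\tfrac2\sigma\rho^{2-r}.$$

> **Conditional Gradient Method with Moving Center** (2.10)
>
> 1. Set $z_1=x_0$.
> 2. **For** $k=1,\dots,N$:
>
>    a) Compute $g_k$ by (2.5).
>
>    b) Compute $(\xi_k,h_k)=\mathrm{CG}(g_k,k/\mu,z_k,m)$, and $y_k$ by (2.5).
>
>    c) Let $z_{k+1}$ minimize $\phi_k(z)=\beta d(z-x_0)-\sum_{i=1}^k\langle h_i,z\rangle$ over $\mathbb E$.

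This method uses $N$ gradients, all at feasible points, and $Nm$ calls of the linear oracle. In $\ell_p$, step c) and the map $J$ have explicit coordinate formulas. In Schatten norms they require a singular value decomposition.

**Theorem 1** *Let Assumption 1 hold, and let (2.2) hold on $Q$. Then method (2.10) ensures, for all $x\in Q$,*

$$\bar f(y_N)\le\frac1{A_N}\sum_{k=1}^Nk\,[\ell_k(x)+\Psi(x)]+C\,\frac{GD^{1+\nu}}{N^\nu}\left(\frac1{N^a}+\frac1{m^b}\right). \tag{2.11}$$

*In particular, the last term bounds $\bar f(y_N)-\bar f_*$.*

**Proof:** Put $\zeta_k=\|z_{k+1}-z_k\|$ and $e_k=\|\xi_k-z_k\|$. Since $z_k$ minimizes $\phi_{k-1}$, inequality (1.3) gives

$$\phi_k(z_{k+1})\ge\phi_{k-1}(z_k)+\beta\sigma\zeta_k^r-\langle h_k,z_{k+1}\rangle.$$

Summing, and using $\phi_0(z_1)=0$ and $\phi_N(z_{N+1})\le\phi_N(x)$, we get

$$\sum_{k=1}^N\langle h_k,x-z_{k+1}\rangle\le\tfrac\beta rD^r-\beta\sigma\sum_{k=1}^N\zeta_k^r.$$

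We have $\frac\beta rD^r\le N\rho^2/\sigma$, because $(D/\rho)^r\le N$. By (1.5), $\beta\sigma\zeta_k^r\ge2\zeta_k^2-2\rho^2$. Also, $\langle h_k,z_{k+1}-z_k\rangle\le\frac14\|h_k\|_*^2+\zeta_k^2$. Hence

$$\sum_{k=1}^N\left[\langle h_k,x-z_k\rangle-\tfrac14\|h_k\|_*^2\right]\le\left(2+\tfrac1\sigma\right)N\rho^2-\sum_{k=1}^N\zeta_k^2. \tag{2.12}$$

Next, $\|\xi_1-\xi_0\|=e_1$, and $\|\xi_k-\xi_{k-1}\|\le e_k+\zeta_{k-1}+e_{k-1}$ for $k\ge2$. Thus

$$\Sigma\stackrel{\rm def}{=}\sum_{k=1}^N\|\xi_k-\xi_{k-1}\|^2\le12\sum_{k=1}^N\left(\tfrac12e_k^2+\zeta_k^2\right).$$

Let $c_2=c_1+2+1/\sigma$. Summing (2.9) over the iterations and using (2.12), we obtain

$$\sum_{k=1}^Nk\,[\langle g_k,\xi_k-x\rangle+\Psi(\xi_k)-\Psi(x)]\le\mu\left(c_2N\rho^2-\tfrac1{12}\Sigma\right).$$

By (1.5), the last term of (2.6) is at most $GN^{2-\nu}\rho^{1+\nu}+\frac\mu{12}\Sigma$. Since $A_N\Psi(y_N)\le\sum_kk\Psi(\xi_k)$, we conclude that

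$$A_N\bar f(y_N)\le\sum_{k=1}^Nk\,[\ell_k(x)+\Psi(x)]+(12c_2+1)\,GN^{2-\nu}\rho^{1+\nu}.$$

Dividing by $A_N\ge N^2/2$ proves (2.11). □

Inequality (2.11) has the same form as the estimate of [17, Theorem 1], with the additional factor $N^{-a}+m^{-b}$. For $m=\lceil N^{q/r}\rceil$ and $T=Nm$, the error has order

$$N^{-\nu-a}\asymp T^{-(r\nu+1+\nu)/(r+q)}.$$

The rate in $N$ is always better than (2.7), and the rate in $T$ is better when $s>1+\nu$. For $r=s=2$, we recover the exponents of [18].

## 3 Method with infeasible test points

In this section, Assumption 1 holds with $s\ge1+\nu$, and $X=\mathbb E$. We give $f$ and $\Psi$ separate variables and connect them by a multiplier, as in [2, 21]. We also follow Zhao in centering the multiplier at the gradient of the previous approximation [22], and in the passage from the split problem to the residual [21, Lemma 3.3]. Our scheme differs in that it works in non-Euclidean norms and allows either oracle to be called less often than the other.

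We first describe one stage. Suppose that $\bar f(x_0)-\bar f_*\le\Delta\le GD^{1+\nu}$. Let $N$ and $T$ be powers of two, and let $n=\max\{N,T\}$. Partition $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_N$ of equal length, and also into consecutive blocks $I'_1,\dots,I'_T$ of equal length. For $j\in I_k$, put $\pi_j=\frac{kN}{nA_N}$. These weights sum to one.

Let $Y=\{z:\|z-x_0\|\le D\}\supseteq Q$, and

$$V(z,x)=d(x-x_0)-d(z-x_0)-\langle\nabla d(z-x_0),x-z\rangle\ge\sigma\|x-z\|^r.$$

The parameters of the stage are

$$\rho=\left(\tfrac\Delta G\right)^{\frac1{1+\nu}},\qquad\eta=DN^{-1/r},\qquad\beta=\tfrac1\sigma GN^{1-\nu}\eta^{1+\nu-r},\qquad\gamma=72\,s\Delta\rho^{-s}.$$

> **Splitting Stage** (3.1)
>
> 1. Set $S_0=0$ and $V_0(\cdot)=V(x_0,\cdot)$.
> 2. **For** $j=1,\dots,n$, with $j\in I_k\cap I'_i$:
>
>    a) If $j$ is the first index of $I_k$, compute $g_k$ by (2.5).
>
>    b) If $j$ is the first index of $I'_i$, compute $u_i=g_1+\gamma\nabla\omega(S_{i-1})$ and $v_i=v_\Psi(u_i)$.
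>
>    c) Compute $z_j=\arg\min_{z\in Y}\{k\langle g_k-u_i,z\rangle+\beta V_{k-1}(z)\}$.
>
>    d) If $j$ is the last index of $I_k$, let $\xi_k$ and $V_k(\cdot)$ be the means of $z_l$ and of $V(z_l,\cdot)$ over $l\in I_k$. Compute $y_k$ by (2.5).
>
>    e) If $j$ is the last index of $I'_i$, set $S_i=S_{i-1}+\sum_{l\in I'_i}\pi_l(v_i-z_l)$.
> 3. Return $\bar v=\sum_{i=1}^T\sum_{l\in I_i'}\pi_lv_i\in Q$.

Note that $g_1=\nabla f(x_0)$. Every $V_k$ differs from $d(\cdot-x_0)$ by an affine function, so step c) is explicit in $\ell_p$. The stage uses $N$ gradients and $T$ calls of the linear oracle.

**Lemma 4** *Let $W=GD^{1+\nu}/\Delta$. There is a constant $C$ such that, if $N\ge CW^{1/(\nu+a)}$ and $T\ge CW^{1/b}$, then $\bar f(\bar v)-\bar f_*\le\Delta/2$.*

**Proof:** Let $j\in I_k\cap I'_i$. The optimality conditions for $z_j$ and $v_i$ give

$$k\langle g_k-u_i,z_j-x_*\rangle\le\beta\,[V_{k-1}(x_*)-V(z_j,x_*)-V_{k-1}(z_j)],$$

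$$k\,[\langle u_i,v_i-x_*\rangle+\Psi(v_i)-\Psi(x_*)]\le0.$$

Add these inequalities, multiply by $\frac N{nA_N}$, and sum over $j$. By Jensen's inequality, the mean of $V_{k-1}(z_j)$ over $j\in I_k$ is at least $\sigma\|\xi_k-\xi_{k-1}\|^r$. Thus

$$\frac1{A_N}\sum_{k=1}^Nk\langle g_k,\xi_k-x_*\rangle+\sum_{i=1}^T\langle u_i,S_i-S_{i-1}\rangle+\Psi(\bar v)-\Psi(x_*)\le\frac\beta{A_N}\left[\frac{D^r}r-\sigma\sum_{k=1}^N\|\xi_k-\xi_{k-1}\|^r\right].$$

Put $S=S_T=\bar v-y_N$. The total weight of a block $I'_i$ is at most $2/T$, so $\|S_i-S_{i-1}\|\le4D/T$. By (1.4),

$$\sum_{i=1}^T\langle u_i,S_i-S_{i-1}\rangle\ge\langle g_1,S\rangle+\gamma\omega(S)-\gamma\kappa(4D)^sT^{1-s}.$$

By (1.5), the last term of (2.6) is at most $GN^{2-\nu}\eta^{1+\nu}+\beta\sigma\sum_k\|\xi_k-\xi_{k-1}\|^r$. Moreover, $\beta D^r=GN^{2-\nu}\eta^{1+\nu}/\sigma$. Combining these relations with (2.6), we get

$$f(y_N)+\Psi(\bar v)-\bar f_*+\langle g_1,S\rangle+\gamma\omega(S)\le\mathcal E, \tag{3.2}$$

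where

$$\mathcal E=2\left(1+\tfrac1\sigma\right)GD^{1+\nu}N^{-\nu-a}+\gamma\kappa(4D)^sT^{1-s}.$$

Since $(D/\rho)^q=W^{1/b}$, a sufficiently large $C$ in the statement ensures $\mathcal E\le\Delta/8$.

We now pass to the residual. Put $g_*=\nabla f(x_*)$, and

$$B(x)=f(x)-f(x_*)-\langle g_*,x-x_*\rangle,\qquad P(x)=\Psi(x)-\Psi(x_*)+\langle g_*,x-x_*\rangle.$$

Both functions are nonnegative, $B+P=\bar f-\bar f_*$, and $B$ satisfies (2.3) on $\mathbb E$. Inequality (3.2) becomes

$$B(y_N)+P(\bar v)\le\mathcal E-\langle g_1-g_*,S\rangle-\gamma\omega(S).$$

For any unit vector $h$,

$$0\le B(x_0-\rho h)\le\Delta-\rho\langle g_1-g_*,h\rangle+G\rho^{1+\nu}.$$

Hence $\|g_1-g_*\|_*\le2\Delta/\rho$. Also, by (2.3),

$$B(\bar v)\le B(y_N+S)+B(y_N-S)\le2B(y_N)+2G\|S\|^{1+\nu}.$$

With $t=\|S\|/\rho$, these bounds give

$$\bar f(\bar v)-\bar f_*\le2\mathcal E+2\Delta\,(2t+t^{1+\nu}-72\,t^s).$$

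For $t\le\frac1{24}$, the expression in parentheses is at most $3t\le\frac18$. For $t\ge\frac1{24}$, it is nonpositive, because $1+\nu\le s\le2$ implies $\max\{t,t^{1+\nu}\}\le24\,t^s$. □

**Theorem 2** *Let Assumption 1 hold with $s\ge1+\nu$, and let (2.2) hold on $\mathbb E$. For any $N,T\ge1$, using at most $N$ gradients and $T$ calls of the linear oracle, we can find $x\in Q$ with*

$$\bar f(x)-\bar f_*\le C\,GD^{1+\nu}\left(N^{-\nu-a}+T^{-b}\right). \tag{3.3}$$

**Proof:** Start from the point $\hat x$ of (2.4). For $l=0,1,\dots$, run stage (3.1) from the current point, with $\Delta=2^{-l}GD^{1+\nu}$ and the smallest powers of two allowed by Lemma 4.

The costs grow geometrically. Up to the end of stage $l$, we use at most $C2^{l/(\nu+a)}$ gradients and $C2^{l/b}$ calls of the linear oracle. Stop before the first stage $l$ that would exceed one of the budgets. The current residual is at most $2^{-l}GD^{1+\nu}$, and either $N<C2^{l/(\nu+a)}$ or $T<C2^{l/b}$. □

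## 4 Total variation and the primal-dual solution

The value $\delta(x)$ is the Fenchel duality gap of the pair $(x,\nabla f(x))$. In the notation of [17, Section 4], it equals $\bar f(x)-\bar g(u(x))$. So a point with small total variation provides a dual solution without any averaging. However, a small residual does not imply a total variation of the same order.

To close this gap, we use the subproblems of the contracting-point method of Doikov and Nesterov [6], which are related to the contracted trust regions of [17]. For $x\in Q$ and $\tau\in(0,1]$, let

$$f_{x,\tau}(v)=\frac{f(x+\tau(v-x))-f(x)}\tau,\qquad\delta_\tau(x)=\Psi(x)-\min_v\{f_{x,\tau}(v)+\Psi(v)\}.$$

The function $f_{x,\tau}$ satisfies (2.2) on $X$ with constant $G\tau^\nu$, and its gradient costs one gradient of $f$. By (2.3),

$$\delta(x)\le\delta_\tau(x)+G\tau^\nu D^{1+\nu}. \tag{4.1}$$

The next lemma allows us to decrease $\tau$ geometrically. It plays the role that accumulated regularization plays in gradient norm minimization [1, 13, 19]. Its advantage here is that $\Psi$, and hence the linear oracle, stays unchanged.

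**Lemma 5** *Let $v\in Q$ minimize $f_{x,\tau}+\Psi$ with residual at most $\epsilon$, and let $x_+=x+\tau(v-x)$. Then, for any $t\in(0,1]$,*

$$\delta_t(x_+)\le(1-\tau)\,\delta_\tau(x)+\frac\tau t\,\epsilon. \tag{4.2}$$

**Proof:** By adding constants, we may assume that $f(x)=\Psi(x)=0$. Then $\Psi(x_+)\le\tau\Psi(v)$, and

$$f(x_+)+\tau\Psi(v)\le-\tau\delta_\tau(x)+\tau\epsilon. \tag{4.3}$$

Take any $u\in Q$. Put $\theta=\tau+t(1-\tau)\in[\tau,1]$ and $w=\frac1\theta[(1-t)\tau v+tu]\in Q$. Then

$$y\stackrel{\rm def}{=}x_++t(u-x_+)=x+\theta(w-x).$$

By convexity, $f_{x,\theta}(w)\ge f_{x,\tau}(w)$. Therefore

$$f(y)+(1-t)\tau\Psi(v)+t\Psi(u)\ge\theta\,[f_{x,\theta}(w)+\Psi(w)]\ge-\theta\,\delta_\tau(x).$$

Subtracting (4.3) and using $\Psi(x_+)\le\tau\Psi(v)$, we get

$$f(y)-f(x_+)+t\,[\Psi(u)-\Psi(x_+)]\ge-t(1-\tau)\delta_\tau(x)-\tau\epsilon.$$

Divide by $t$ and minimize over $u$. □

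Fix $\Psi$, $X$ and an arbitrary norm. Suppose that we have methods $\mathcal M_1,\mathcal M_2,\dots$ with the following property. Given any $G'>0$ and any convex function satisfying (2.2) with constant $G'$, method $\mathcal M_j$ solves the corresponding problem (2.1) with residual at most $G'D^{1+\nu}e(j)$, where

$$e(1)\ge1,\qquad j^2e(j)\ \text{ is nondecreasing}. \tag{4.4}$$

> **Contracting Scheme with budget $n\ge2$** (4.5)
>
> 1. Set $K=\lfloor\sqrt{n/2}\rfloor$.
> 2. **For** $k=0,\dots,K-1$, with $n_k=\left\lfloor\frac n{2(k+1)^2}\right\rfloor$:
>
>    a) Apply $\mathcal M_{n_k}$ to $f_{x_k,2^{-k}}+\Psi$, with $G'=2^{-k\nu}G$. Let $v_k$ be its output.
>
>    b) Set $x_{k+1}=x_k+2^{-k}(v_k-x_k)$.
> 3. Return $\bar x=x_K$.

For $n=1$, we return the point $\hat x$ of (2.4). Note that $\sum_kn_k\le n$. If the methods $\mathcal M_j$ use only feasible test points, then so does (4.5).

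**Theorem 3** *Under condition (4.4), for every $n\ge1$,*

$$\delta(\bar x)\le C_\nu\,GD^{1+\nu}e(n),\qquad C_\nu=32\sum_{k=0}^\infty(k+1)^42^{-k\nu}. \tag{4.6}$$

**Proof:** For $n=1$, use (2.4). Let $n\ge2$. For $k<K$ we have $n_k\ge1$, and hence $n_k\ge\frac n{4(k+1)^2}$. By (4.4), the residual in step a) is at most

$$\epsilon_k=16(k+1)^42^{-k\nu}GD^{1+\nu}e(n).$$

Apply (4.2) with $\tau=2^{-k}$ and $t=2^{-k-1}$. For $k=0$, the first term on its right-hand side vanishes. By induction, $\delta_{2^{-K}}(x_K)\le2\sum_{k<K}\epsilon_k$. Now (4.1) gives

$$\delta(x_K)\le2\sum_{k<K}\epsilon_k+2^{-K\nu}GD^{1+\nu}.$$

Finally, $n<2(K+1)^2$, so $1\le n^2e(n)\le4(K+1)^4e(n)$. Thus the last term is covered by the term $k=K$ of the series in (4.6). □

## 5 Lower complexity bounds

We now consider arbitrary deterministic methods. They may request $f$ and $\nabla f$ at any points of $\mathbb E$, and may call the linear oracle in any directions. An infeasible output has infinite residual.

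**Theorem 4** *Let $1\le p<\infty$, $\nu\in(0,1]$ and $N,T\ge1$. Let $\mathbb E$ be an $\ell_p$-space or a Schatten $p$-space of sufficiently large dimension. For every deterministic method making at most $N$ calls of the first-order oracle and $T$ calls of the linear oracle, there is a problem (2.1), with $X=\mathbb E$ and $\Psi$ an indicator function, on which its output $x$ satisfies*

$$\bar f(x)-\bar f_*\ge c\,GD^{1+\nu}\,\mathcal R(N,T).$$

**Proof:** By scaling, it suffices to give examples in which $G$ and $D$ are bounded by constants depending on $p$. We may treat the two terms of $\mathcal R$ separately. Projections onto a set of coordinates, and onto the diagonal of a matrix, have norm one. Hence examples in $\ell_p$ extend to larger dimensions and to Schatten norms.

We may also assume that the output lies in the convex hull of $x_0$ and the answers of the linear oracle. Otherwise, replace $Q$ by this hull. All answers remain correct, and the output becomes infeasible.

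*1. The second term for $p\le1+\nu$.* This is the new part of the proof. The vertices of $Q$ will be divided into groups, and $f$ will depend only on the total weight of each group. To get past a group, a method must spend either one gradient or many calls of the linear oracle.

Put $n=\min\{N,T\}$, $m=\lceil T/n\rceil$ and $M=2n\lceil2^{1/\nu}\rceil$. Divide the coordinates into $Mm$ blocks of size $N+T+1$. We construct, in increasing order of $i$, vectors $e_i\in\mathbb E$ and $\varphi_i\in\mathbb E^*$ supported on block $i$, such that

$$\|e_i\|_p=\|\varphi_i\|_{p'}=\langle\varphi_i,e_i\rangle=1,\qquad\langle g,e_i\rangle=0,\qquad\langle\varphi_i,y\rangle=0. \tag{5.1}$$

The last two equations are required for all queries $g$ to the linear oracle, and all test points $y$, received up to the moment when the pair is created.

Such a pair exists. For $p>1$, the map $\varphi(e)=(\operatorname{sign}(e^{(l)})|e^{(l)}|^{p-1})_l$ is odd and continuous, and gives the required normalization on the unit sphere of the block. The remaining conditions are at most $N+T$ odd continuous equations on a sphere of dimension $N+T$. They have a solution by the Borsuk-Ulam theorem. For $p=1$, take a limit point of such pairs as $p\downarrow1$.

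Divide the indices into $M$ consecutive groups $\Gamma_1,\dots,\Gamma_M$ of size $m$, and define

$$Q=\operatorname{Conv}\{e_i\},\qquad\psi_j=m^{-1/p'}\sum_{i\in\Gamma_j}\varphi_i,\qquad f(x)=\frac1{1+\nu}\sum_{j=1}^M|\langle\psi_j,x\rangle|^{1+\nu}.$$

The forms $\psi_j$ have norm one and disjoint supports. Since $p\le1+\nu$, the map $x\mapsto(\langle\psi_j,x\rangle)_j$ has norm at most one from $\ell_p$ to $\ell_{1+\nu}$. The scalar function $\operatorname{sign}(t)|t|^\nu$ is $\nu$-Hölder with constant at most 2. Therefore (2.2) holds on $\mathbb E$ with $G=2$. Also, $\operatorname{diam}Q\le2$.

Create the first pair and put $x_0=e_1$. The queries are answered as follows.

- On a query $g$ to the linear oracle, create one new pair. Return the vertex of smallest index minimizing $\langle g,\cdot\rangle$ among those created so far.
- On a test point $y$, create the missing pairs of the current group, if it is incomplete. Compute $f(y)$ and $\nabla f(y)$ from the completed groups.

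When the method stops, create the remaining pairs, again by (5.1).

All answers are correct for the resulting problem. For a query $g$, every later vertex has value zero, the same as the vertex created at that query. For a test point $y$, every later group has $\langle\psi_j,y\rangle=0$, and contributes nothing to $f(y)$ or $\nabla f(y)$.

During the run, at most $1+T+N(m-1)\le2nm$ pairs are created. (If $n=T$, then $m=1$. Otherwise, $N=n$ and $T\le nm$.) Thus the output is a convex combination of vertices from the first $2n$ groups.

If a point of $Q$ gives total weight $\Lambda_j$ to the group $\Gamma_j$, its value is $\frac{m^{-b}}{1+\nu}\sum_j\Lambda_j^{1+\nu}$. Since $m\le2T/n$, we obtain

$$\bar f(x)-\bar f_*\ge\frac{m^{-b}}{1+\nu}\left[(2n)^{-\nu}-M^{-\nu}\right]\ge\frac1{16}\,T^{-b}n^{b-\nu}.$$

*2. The second term for $p>1+\nu$.* Here we use the usual sparsity argument (cf. [12, 15, 21]). Let $f(x)=\frac1{1+\nu}\|x\|_p^{1+\nu}$. Then $\nabla f(x)=\|x\|^\nu\varphi(x/\|x\|)$ for $x\ne0$.

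Put $s=\min\{p,2\}\ge1+\nu$. For unit vectors $e,e'$,

$$\|\varphi(e)-\varphi(e')\|_*\le2p\,\|e-e'\|^{s-1}\le4p\,\|e-e'\|^\nu.$$

The first inequality follows coordinatewise for $p\le2$, and from the mean value theorem and Hölder's inequality for $p\ge2$. If $\|x\|\ge\|y\|>0$, the normalized vectors are at distance at most $2\|x-y\|/\|x\|$. Also, $\|x\|^\nu-\|y\|^\nu\le\|x-y\|^\nu$. Hence (2.2) holds with $G=1+8p$.

Let $M$ be a power of two. For $p\le2$, let $e_1,\dots,e_M$ be the coordinate vectors. For $p>2$, let them be the rows of the Sylvester-Hadamard matrix, multiplied by $M^{-1/p}$. In both cases $\|e_i\|_p=1$ and $\|\sum_i\lambda_ie_i\|_p\ge\|\lambda\|_s$. The barycenter has norm $M^{-1/p'}$ or $M^{-1/p}$, respectively.

Take $Q=\operatorname{Conv}\{e_i\}$ and $x_0=e_1$, and let the oracle return vertices. The output combines at most $T+1$ vertices, so $f(x)\ge\frac12(T+1)^{-b}$. For large $M$, the optimal value is at most half of this bound.

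*3. The first term.* For $p=1$, it is dominated by the second term. For $2\le p<\infty$, we use the following result of Guzmán and Nemirovski [10]. Consider minimization over the unit $\ell_p$-ball, in sufficiently large dimension, of convex functions satisfying (2.2) on the whole space with $G=1$. Every deterministic method with $N$ calls of a local oracle has worst-case residual at least $c\,(N+1)^{-\nu-(1+\nu)/p}$. The feasible set is fixed here, so the linear oracle gives no additional information.

For $1<p<2$, we embed the case $p=2$ of this result. Index the coordinates of $\ell_p$ by sign vectors $\chi\in\{\pm1\}^M$, and define

$$(U\lambda)_\chi=2^{-M/p}\langle\lambda,\chi\rangle,\qquad \Pi x=2^{-M/p'}\sum_\chi x_\chi\,\chi.$$

Then $\Pi U$ is the identity on $\mathbb R^M$, and $\|U\lambda\|_p\le\|\lambda\|_2$. Khintchine's inequality gives $\|\Pi^*\lambda\|_{p'}\le\sqrt{p'}\,\|\lambda\|_2$.

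Let $Q$ be the image under $U$ of the unit Euclidean ball. If $h$ satisfies (2.2) in the Euclidean norm with $G=1$, then $f=h\circ\Pi$ satisfies it in $\ell_p$ with $G=p'$. Any method for $f$ on $Q$ yields a method for $h$ on the ball, with the same residual and the same number of first-order calls. This gives the lower bound $cN^{-\nu-(1+\nu)/2}$. □

## 6 Optimal rate in $\ell_p$-norms

**Theorem 5** *Let $1\le p<\infty$ and $\nu\in(0,1]$. Consider problem (2.1) in an $\ell_p$-norm or Schatten $p$-norm, with (2.2) valid on $\mathbb E$. For any $N,T\ge1$, there is a deterministic method which uses at most $N$ gradients and $T$ calls of the linear oracle, and returns $x\in Q$ with*

$$\bar f(x)-\bar f_*\le\delta(x)\le C\,GD^{1+\nu}\,\mathcal R(N,T). \tag{6.1}$$

*The constant $C$ depends only on $p$ and $\nu$. If $b\le\nu$, all test points are feasible, and (2.2) is needed only on $Q$. In large dimensions, no deterministic method improves (6.1) by more than a constant factor, even for the residual.*

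**Proof:** The last statement is Theorem 4. For the upper bound, we apply Theorem 3 with $n=\min\{N,T\}$. In each case below, (4.4) holds if the constant in $e(j)$ is at least one, because $\nu+a\le2$ and $b\le1$.

If $p=1$, let $\mathcal M_j$ make $j$ steps of the method in (2.7). Then $e(n)=2n^{-\nu}\le2\mathcal R(N,T)$.

If $p>1$ and $b\le\nu$, let $\mathcal M_j$ be method (2.10) with $j$ iterations and $m=\lfloor T/n\rfloor$. By Theorem 1, $e(j)=Cj^{-\nu}(j^{-a}+m^{-b})$. Hence

$$e(n)\le C\left(n^{-\nu-a}+2\,n^{b-\nu}T^{-b}\right).$$

For $n=N$, this is the required bound. For $n=T$, the first term is dominated by the second.

If $b>\nu$, let $\mathcal M_j$ be the method of Theorem 2 with budgets $j\lfloor N/n\rfloor$ and $j\lfloor T/n\rfloor$. One of the two integer parts equals one, so $e(1)\ge1$. By (3.3), $e(n)\le C(N^{-\nu-a}+T^{-b})$.

In all cases, both budgets are respected since $\sum_kn_k\le n$. □

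Let us express (6.1) in terms of complexity. Put $W=GD^{1+\nu}/\epsilon$, and assume that $W$ is large. Up to constant factors, the following conditions are necessary and sufficient for accuracy $\epsilon$ in either measure.

1. *The case $p\ge1+\nu$.* The two requirements are independent:
$$N\gtrsim W^{1/(\nu+a)},\qquad T\gtrsim W^{\max\{p',2\}/(1+\nu)}.$$
The first order is always smaller than the order $W^{1/\nu}$ of [17]. The second is smaller when $\nu<1$ and $p>1+\nu$. For $p=2$, these are the orders obtained in [22] for the residual, now valid for the total variation.

2. *The case $1<p<1+\nu$.* There is a third requirement, which couples the oracles:
$$N\gtrsim W^{2/(1+3\nu)},\qquad T\gtrsim W^{1/\nu},\qquad N^{\nu-b}\,T^{b}\gtrsim W.$$
Thus $T=O(W^{1/\nu})$ forces $N\gtrsim W^{1/\nu}$. For example, let $\nu=1$ and $p<2$. A method with $O(W^{1/2})$ gradients needs order $W^{1/2+p'/4}$ calls of the linear oracle, and this order is attained. So the pair of bounds $(W^{1/2},W)$ of [14] has no dimension-free extension to these norms.

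3. *The case $p=1$.* We need $\min\{N,T\}\gtrsim W^{1/\nu}$. The rate of [17] is optimal here, and a surplus of calls of one oracle cannot compensate for a shortage of the other. In particular, some assumption on the norm is necessary in Theorems 1 and 2.

Unlike the method of [17], our schemes use the norm and the parameters $\nu$, $G$, $D$. The constant $C_\nu$ in (4.6) grows as $\nu\to0$, and we have not tried to optimize it. Finally, for $b>\nu$ the optimal method evaluates gradients outside $Q$. If this is not allowed, Theorems 1 and 3 still give

$$\delta(x)\le C\,GD^{1+\nu}N^{-\nu}\left(N^{-a}+m^{-b}\right)$$

with $N$ gradients and $Nm$ calls of the linear oracle. We do not claim a matching lower bound for this restricted model when $b>\nu$.
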